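# General sum games with joint chance constraints and independent log-concave coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-player games in which each player faces a joint chance constraint whose matrix has independent log-concave entries. In two situations, we prove that the constraint is convex above a probability level that does not depend on the means, the right-hand sides or the size of the matrix. In the first, the rows have one distribution up to location and scale. The level is then an absolute constant if all entries are symmetric, and depends on one shape parameter if all densities are non-monotone. In the second, the rows may differ, but the densities are non-monotone and have all exponential moments. The level then also depends on bounds for these moments and on how far the matrix of standard deviations is from rank one. Above these levels, which we do not compute numerically, a Nash equilibrium exists for non-empty compact feasible sets and continuous payoffs that are concave in each player's own strategy. Examples show that the shape and tail conditions cannot simply be dropped.

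**Keywords:** Chance-constrained game; Joint chance constraint; Log-concave distribution; Eventual convexity; Nash equilibrium

## 1. Introduction

A game with continuous payoffs, concave in each player's own strategy, has a Nash equilibrium when the strategy sets are non-empty, compact and convex [15]. Suppose now that a player must satisfy a system $Ax\le b$, with a random matrix $A$, with probability at least $\alpha$. The resulting strategy set need not be convex, and an equilibrium may fail to exist. The existence question thus leads to an old problem of stochastic programming, namely the convexity of a joint chance constraint with a random matrix. Guigues and Henrion [2] point out the lack of general results on this problem.

A single constraint is convex for $\alpha\ge1/2$ if its coefficient vector is log-concave and symmetric about its mean. This was proved by Lagoa, Li and Sznaier [5], and its geometric form is due to Meyer and Reisner [8]. For several constraints, Prékopa [14] treated normal rows with proportional covariance matrices. Henrion and Strugarek [3] allowed independent normal rows with any positive definite covariance matrices, above a level that depends on the means. Later work covers elliptical distributions [6,17] and certain skewed normal mixtures [18].

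Peng, Singh and Lisser [10] studied general sum games with joint chance constraints and independent normal rows. They obtained one existence theorem from [3]. They obtained a second from a logarithmic change of variables, for non-negative data and non-increasing payoffs. Nguyen, Lisser and Singh [9] considered elliptical rows, and Peng et al. [11] a distributionally robust model.

The convexity results above for joint constraints use the radial or normal-mixture structure of the distribution. They do not apply to independent uniform, Weibull, beta or truncated normal coefficients, although such distributions are natural in the energy applications that motivate [10].

In this paper we prove convexity, and hence existence of a Nash equilibrium, for a class of log-concave distributions that contains these examples (Assumption 2.2, Theorems 3.8 and 4.1). Uniform coefficients, and coefficients with exponential tails, require rows that agree in distribution up to location and scale. We need no sign conditions and no monotonicity of the payoffs. To our knowledge, no convexity theorem in the original variables was available for these joint constraints. The main step is to find one hyperplane on which the Hessians of the violation probabilities of all rows are positive semidefinite, whatever small risks the rows carry.

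Section 2 describes the game and the assumptions. Section 3 proves convexity. Section 4 contains the existence theorem and the counterexamples.

## 2. The model

Let $I=\{1,\dots,n\}$ be the set of players. Player $i$ chooses $x^i$ from a compact convex set $X^i\subset\mathbb R^{m_i}$ and receives $u_i(x^i,x^{-i})$. Given a random $K_i\times m_i$ matrix $A^i$, a vector $b^i$ and a level $\alpha_i$, the feasible strategy set is
$$S^i_{\alpha_i}=\{x^i\in X^i\mid \mathbb P\{A^ix^i\le b^i\}\ge\alpha_i\}.$$
A Nash equilibrium is a feasible profile $x^*$ such that $x^{i*}$ maximizes $u_i(\cdot,x^{-i*})$ over $S^i_{\alpha_i}$ for every $i$.

**Assumption 2.1.** For each $i$, the set $S^i_{\alpha_i}$ is non-empty, $u_i$ is continuous, and $u_i(\cdot,x^{-i})$ is concave.

We drop the index $i$ until Section 4, and write sd for the standard deviation. A random variable is *log-concave* if it has a density $e^{-\phi}$ with $\phi$ convex. We call such a variable $U$ *$\theta$-peaked*, where $\theta>0$, if there are points $z_-<z_+$ such that
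$$\mathbb P\{U<z_-\}\ge\theta,\qquad \mathbb P\{U>z_+\}\ge\theta,$$
and, almost everywhere on the support,
$$\phi'\le-\theta/\mathrm{sd}(U)\ \text{ left of } z_-,\qquad \phi'\ge\theta/\mathrm{sd}(U)\ \text{ right of } z_+.$$
This property is invariant under invertible affine maps. It holds for some $\theta$ exactly when the density is not monotone on its support.

**Assumption 2.2.** We have $A=\mu+ZB$, where $\mu$ and $B$ are deterministic and $Z$ is a $K\times N$ matrix with independent, centered, log-concave entries. For some $s_1,\dots,s_K>0$, one of the following holds.

- **(a)** The rows $Z_k/s_k$ are identically distributed, and all entries are symmetric.
- **(b)** The rows $Z_k/s_k$ are identically distributed, and all entries are $\theta$-peaked.
- **(c)** All entries are $\theta$-peaked. There are $q_1,\dots,q_N>0$, $\kappa\ge1$ and a finite function $M$ such that, for all $k,j$ and $\lambda>0$,
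$$s_kq_j\le \mathrm{sd}(Z_{kj})\le\kappa s_kq_j,\qquad \mathbb E\,e^{\lambda|Z_{kj}|/\mathrm{sd}(Z_{kj})}\le M(\lambda).$$

If $B$ is the identity, the coefficients are independent. Other choices of $B$ allow correlation within a row. In all three cases, different columns of $Z$ may have different distributions.

Case (a) includes uniform, Laplace and logistic entries. Case (b) includes Gumbel entries and gamma entries of shape greater than one. Case (c) holds, for suitable $\theta,\kappa,M$, for *every* matrix of independent entries of the following kinds: normal, normal truncated to an interval with the mean in its interior, Weibull of shape greater than one, and beta with both parameters greater than one.

## 3. Convexity of the feasible strategy sets

In cases (a) and (b) we put $\kappa=1$ and $q_j=\mathrm{sd}(Z_{kj})/s_k$. In case (a) we also put $\theta=1/2$. The letters $c,C$ denote positive constants that depend only on $\theta$ and $\kappa$ and may change from line to line. Constants with subscripts are fixed.

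Log-concavity is preserved by linear images [12,13], by conditioning on a hyperplane and by exponential tilting. We call a density $e^{-\phi}$ on $\mathbb R$ *regular* if $\phi$ is smooth, $\phi''>0$, and the density and all its derivatives decay faster than every exponential. We first work with regular densities, for which all differentiations and integrations by parts below are justified.

The first lemma collects standard estimates and is proved in the Appendix. Part (iv) is the self-concordance of the logarithmic Laplace transform; see Bubeck and Eldan [1].

**Lemma 3.1.** *The following hold with absolute constants.*

*(i) A log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c\|z\|}$ everywhere, and at least $c$ for $\|z\|\le c$.*

*(ii) Let $(U,R)$ have a log-concave law. Let $U$ have density $\rho$ and standard deviation $\tau$. Let $R$ be centered and uncorrelated with $U$, with standard deviation $\vartheta\ge0$. For $r>0$ we have $\mathbb P\{\tau\rho(U)\le r\}\le Cr^{1/2}$. If $\tau\rho(t)\ge r$, then*
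$$(t-\mathbb EU)^2\le C\tau^2r^{-1/2},\qquad \mathbb E[R^2\mid U=t]\le C\vartheta^2r^{-1/2},\qquad \mathrm{Var}[R\mid U=t]\ge c\vartheta^2r^2.$$

*(iii) If $U$ is log-concave or constant and $\mathbb P(E)\ge1/2$, then $\mathbb E[U^2\mathbf 1_E]\ge c\,\mathbb EU^2$.*

*(iv) Let $\tau(\lambda)$ be the standard deviation of the density proportional to $e^{\lambda t}\rho(t)$, where $\rho$ is regular. Then $|1/\tau(\lambda)-1/\tau(0)|\le C_0|\lambda|$.*

We now consider one row. Fix $N\ge2$ and weights $a_j>0$ with $\sum_ja_j^2=1$. Let $\xi=(\xi_1,\dots,\xi_N)$ have independent, centered, regular components with
$$a_j\le\mathrm{sd}(\xi_j)\le\kappa a_j. \tag{3.1}$$
Let $e^{-V}$ be the density of $\xi$, and let $f$ be the density of $W=\sum_j\xi_j$. Put
$$T(w)=\mathbb P\{W>w\},\qquad \beta(w)=-f'(w)/f(w).$$
The function $\beta$ is non-decreasing.

The subscript $w$ refers to the law of $\xi$ given $W=w$. The subscript $[\lambda]$ refers to the law with density proportional to $e^{\lambda W-V}$. This tilted law has independent components, and the same conditional laws given $W$ as the original one.

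For an affine function $\ell$ of $\xi$ and a vector $v$ with $\sum_jv_j=1$, put
$$\|\ell\|^2=\mathbb E_w\ell^2,\qquad Q_v(\ell)=\mathbb E_w[\ell^2\,\partial_vV].$$
Both depend only on the restriction of $\ell$ to $\{W=w\}$. We call $v$ *admissible at $w$* if $Q_v(\ell)\ge0$ for every affine $\ell$.

**Lemma 3.2.** *Let $D(w)=f(w)\mathbb E_w\ell^2$. Then*
$$Q_v(\ell)=-D'(w)/f(w)+2\,\partial_v\ell\;\mathbb E_w\ell. \tag{3.2}$$
*If $v$ is admissible at $w$ and $h^Tv=0$, then for every $s\in\mathbb R$,*
$$\frac{d^2}{dt^2}\,\mathbb P\Big\{\sum_j(1+th_j)\xi_j>w+ts\Big\}\Big|_{t=0}\ge0. \tag{3.3}$$

**Proof.** Up to a constant factor, $D(w)$ is the integral of $(\ell^2e^{-V})(z+wv)$ over $\{\sum_jz_j=0\}$. Differentiation gives (3.2).

Take $\ell=h^T\xi-s$. For a smooth compactly supported $\chi$,
$$\mathbb E\chi(W+t\ell)=\int\chi'(w)\,\mathbb P\{W+t\ell>w\}\,dw.$$
The second derivative of the left side at $t=0$ is $\int\chi''D=-\int\chi'D'$. Hence the derivative in (3.3) equals $-D'(w)$, which is $f(w)Q_v(\ell)$ by (3.2). □

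For a non-empty $J\subset\{1,\dots,N\}$, put $a_J=(\sum_{j\in J}a_j^2)^{1/2}$. Define $v^J$ by $v^J_j=a_j^2/a_J^2$ for $j\in J$ and $v^J_j=0$ otherwise.

**Lemma 3.3.** *For $\lambda\ge0$ and affine $\ell$,*
$$|\partial_{v^J}\ell|\le a_J^{-1}\big(1+C_0\lambda\max_{j\in J}a_j\big)\,\mathrm{sd}_{[\lambda]}(\ell). \tag{3.4}$$
*Let $w$ be the mean or the mode of $W$ under $\mathbb P_{[\lambda]}$. Choose $\gamma$ so that $\ell^\circ=\ell-\gamma(W-w)$ is uncorrelated with $W$ under $\mathbb P_{[\lambda]}$. Then*
$$\mathrm{sd}_{[\lambda]}(\ell^\circ)\le C\,\mathrm{sd}_w(\ell),\qquad \mathbb E_w(\ell-\mathbb E_{[\lambda]}\ell)^2\le C\,\mathrm{Var}_{[\lambda]}(\ell). \tag{3.5}$$

**Proof.** Lemma 3.1(iv) gives $1/\mathrm{sd}_{[\lambda]}(\xi_j)\le1/a_j+C_0\lambda$. Independence and the Cauchy–Schwarz inequality give (3.4).

For (3.5), apply Lemma 3.1(ii) under $\mathbb P_{[\lambda]}$ with $U=W$ and $R=\ell^\circ-\mathbb E_{[\lambda]}\ell^\circ$. By part (i), we may take $r=c$ at the mean and at the mode. □

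The next lemma treats the case in which all weights are small.

**Lemma 3.4.** *There are constants $\delta_1,\varepsilon_1>0$ such that, if $\max_ja_j\le\delta_1$, then $v=v^{\{1,\dots,N\}}$ is admissible whenever $T(w)\le\varepsilon_1$.*

**Proof.** Let $\delta=\max_ja_j$, and let $w=\mathbb E_{[\lambda]}W$ with $\lambda\ge0$. Replacing $\ell$ by $\ell^\circ$, write $\ell=R+d$, where $d$ is constant and $R$ is centered and uncorrelated with $W$ under $\mathbb P_{[\lambda]}$. By continuity we may assume $R\ne0$. Put $\sigma=\mathrm{sd}_{[\lambda]}(W)$. Lemma 3.3, applied to $\ell$ and to $W$, gives
$$\mathbb E_wR^2\le C\|\ell\|^2,\qquad |\partial_v\ell|\le C(1+\lambda\delta)\|\ell\|,\qquad 1/\sigma\le C(1+\lambda\delta).$$

Let $e^{-H}$ be the density of $(W,R)$ under $\mathbb P_{[\lambda]}$. Then
$$-D'(w)/f(w)=\lambda\|\ell\|^2+\mathbb E_w[\ell^2\,\partial_1H(w,R)].$$
By Lemma 3.1(i), $H(w-c\sigma,0)\le\min H+C$. Since $H$ is convex,
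$$c\sigma\,\partial_1H(w,z)+z\,\partial_2H(w,z)\ge H(w,z)-H(w-c\sigma,0)\ge-C.$$
Integration by parts in $z$ gives
$$\mathbb E_w[\ell^2R\,\partial_2H]=\mathbb E_w[\ell^2+2R\ell]\le C\|\ell\|^2.$$
Therefore $\mathbb E_w[\ell^2\partial_1H]\ge-C\|\ell\|^2/\sigma$, and (3.2) yields
$$Q_v(\ell)\ge\big(\lambda-C(1+\lambda\delta)\big)\|\ell\|^2.$$
This is non-negative if $\lambda\ge\lambda_0$ and $\delta\le\delta_1$, for suitable constants.

Decrease $\delta_1$ so that $C_0\lambda_0\kappa\delta_1\le1/2$. By Lemma 3.1(iv), $\mathrm{sd}_{[\lambda]}(W)\le2\kappa$ for $0\le\lambda\le\lambda_0$. Hence $w_0=\mathbb E_{[\lambda_0]}W\le4\kappa^2\lambda_0$. Since $\mathbb Ee^{\lambda_0W}\ge1$,
$$T(w_0)\ge e^{-\lambda_0(w_0+2\kappa)}\,\mathbb P_{[\lambda_0]}\{w_0<W<w_0+2\kappa\}\ge\varepsilon_1$$
for a constant $\varepsilon_1>0$. If $T(w)\le\varepsilon_1$, then $w\ge w_0$, so $w=\mathbb E_{[\lambda]}W$ for some $\lambda\ge\lambda_0$. □

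When some weight is large, we look for an admissible vector near a coordinate vector $e_j$. Fix $j$ and let $J=\{1,\dots,N\}\setminus\{j\}$. Let $p=e^{-\phi}$ and $g=e^{-\psi}$ be the densities of $\xi_j$ and $W-\xi_j$, and let $\nu$ be the mode of $p$. Given $W=w$, the variable $\xi_j$ has density
$$\rho(t)=p(t)g(w-t)/f(w),$$
with mean $\bar t$ and standard deviation $\tau$. Put
$$\omega(w)=\min\{1,\beta(w)a_j,\beta(w)a_J\},\qquad \Delta(w)=\inf_{t\ge\nu}\frac{\rho(\nu)}{\rho(t)},\qquad v(j,\eta)=(1-\eta)e_j+\eta v^J.$$
The function $\omega$ is non-decreasing. Since $g$ is log-concave, $\rho(t')/\rho(t)$ is non-decreasing in $w$ for $t'>t$. Hence $\Delta$ is non-increasing and $\bar t$ is non-decreasing in $w$.

**Lemma 3.5.** *There are constants $c_1\in(0,1)$ and $C_1$ with the following property. Suppose that $\beta(w)>0$ and $0<\eta\le c_1\omega(w)^6$. If either $\beta(w)\tau\ge C_1$ or $\Delta(w)\le\eta^3$, then $v(j,\eta)$ is admissible at $w$.*

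**Proof.** Put $u=v^J-e_j$, so that $\partial_uW=0$. By (3.2),
$$Q:=Q_{v(j,\eta)}(\ell)=\mathbb E_w[\phi'(\xi_j)\ell^2]+2\eta\,\partial_u\ell\;\mathbb E_w\ell. \tag{3.6}$$

*Step 1: preliminary bounds.* The point $w$ is the mode of $W$ under $\mathbb P_{[\beta]}$. Apply (3.4) to $\ell^\circ$ with the sets $J$ and $\{j\}$, and then use (3.5). For every affine $\ell$ we get
$$|\partial_u\ell|\le C\beta\omega^{-1}\mathrm{sd}_w(\ell). \tag{3.7}$$
Taking $\ell=\xi_j$ shows that $\beta\tau\ge c\omega$.

Next, $\phi'\rho=\psi'(w-\cdot)\rho-\rho'$. The function $\phi'$ is non-decreasing, $\psi'(w-\cdot)$ is non-increasing, and both have mean $\beta$ under $\rho$. Thus, for every $t$,
$$\beta\,\mathbb P_w\{\xi_j>t\}\le\int_t^\infty\phi'\rho=\rho(t)+\int_t^\infty\psi'(w-\cdot)\rho\le\rho(t)+\beta\,\mathbb P_w\{\xi_j>t\}. \tag{3.8}$$

Finally, write
$$\ell=d-k(\xi_j-\bar t)/\tau+R,$$
where $R$ is affine, centered and uncorrelated with $\xi_j$ under $\mathbb P_w$. With $\vartheta=\mathrm{sd}_w(R)$, we have $\|\ell\|^2=d^2+k^2+\vartheta^2$.

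*Step 2: the negative part of $\phi'$.* The mode $t^*$ of $\rho$ exceeds $\nu$. This is clear if $\Delta<1$. If $\beta\tau\ge C_1$, use $\phi'(t^*)=\psi'(w-t^*)$ and the equality in (3.8) to get
$$\beta\le\phi'(t^*)+\rho(t^*)\le\phi'(t^*)+C/\tau.$$
For large $C_1$ this gives $\phi'(t^*)>0$, so again $t^*>\nu$.

For $t\le\nu$ it follows that $\psi'(w-t)\ge0$, and hence $0\le-\phi'(t)\rho(t)\le\rho'(t)$. By Lemma 3.1(ii), $\mathbb E_w[\ell^2\mid\xi_j=t]\le C(\tau\rho(t))^{-1/2}\|\ell\|^2$. Consequently,
$$\mathbb E_w[(\phi')_-\ell^2]\le C\|\ell\|^2\int_{-\infty}^{\nu}(\tau\rho)^{-1/2}\rho'\le C\tau^{-1}\Delta^{1/2}\|\ell\|^2. \tag{3.9}$$

*Step 3: the case $\beta\tau\ge C_1$.* At the median $t$ of $\rho$, (3.8) gives
$$\tfrac12\phi'(t)\ge\int_{-\infty}^t\phi'\rho\ge\tfrac12\beta-C/\tau.$$
For large $C_1$, therefore, $\phi'\ge\beta/2$ to the right of the median. Lemma 3.1(iii), (3.6), (3.7) and (3.9) give
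$$Q\ge\beta\,(c-C/C_1-C\eta/\omega)\,\|\ell\|^2.$$
We fix $C_1$ large. Then $Q\ge0$ if $c_1$ is small.

*Step 4: the case $\beta\tau<C_1$ and $\Delta\le\eta^3$.* By Lemma 3.1(i), there is a point $t_1=\bar t+c\tau$ at which both $\tau\rho(t_1)$ and $\mathbb P_w\{\xi_j>t_1\}$ are at least a constant $c_2>0$. Let $r=c_3\omega$ with $c_3<c_2$ small, and define $t_2>t_1$ by $\tau\rho(t_2)=r$. Lemma 3.1(ii) and $\beta\tau\ge c\omega$ allow us to choose $c_3$ so that
$$\mathbb P_w\{\xi_j>t_2\}\le c_2/2,\qquad r\le c_2\beta\tau/4.$$
By (3.8),
$$\tau\int_{t_1}^{t_2}(\phi')_+\rho\ge c_2\beta\tau/2-r\ge c\omega.$$

Let $t\in[t_1,t_2]$ minimize $\mathbb E_w[\ell^2\mid\xi_j=t]$. Put $y=(t-\bar t)/\tau$ and $d_1=d-ky$. Since $\tau\rho(t)\ge r$, Lemma 3.1(ii) gives $c\le y\le C\omega^{-1/4}$. It also shows that, given $\xi_j=t$, the variable $R$ has variance at least $c\omega^2\vartheta^2$ and squared mean at most $C\omega^{-1/2}\vartheta^2$. As $\ell=d_1+R$ on this event,
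$$\mathbb E_w[\ell^2\mid\xi_j=t]\ge c\omega^{5/2}(\vartheta^2+d_1^2).$$
Hence
$$\tau\,\mathbb E_w[(\phi')_+\ell^2]\ge c\omega^{7/2}(\vartheta^2+d_1^2). \tag{3.10}$$

This bound does not control $k$. The last term of (3.6) does. Put $k_1=\tau\partial_uR$, so that $|k_1|\le C\vartheta/\omega$ by (3.7). Then
$$2\tau\,\partial_u\ell\;\mathbb E_w\ell=2(k+k_1)(ky+d_1)\ge k^2y-2d_1^2/y-2yk_1^2-2|k_1d_1|\ge k^2y-C\omega^{-9/4}(\vartheta^2+d_1^2).$$
Combine this with (3.9), (3.10) and $\eta\le c_1\omega^6$. For small $c_1$,
$$\tau Q\ge c\omega^{7/2}(\vartheta^2+d_1^2)+\eta k^2y-C\eta^{3/2}\|\ell\|^2.$$
Since $\|\ell\|^2\le C\omega^{-1/4}k^2y+2(\vartheta^2+d_1^2)$, we obtain
$$\tau Q\ge\eta\,(c\omega^{1/4}-C\eta^{1/2})\,\|\ell\|^2.$$
This is non-negative for small $c_1$. □

We need two more estimates to verify the hypotheses of Lemma 3.5.

**Lemma 3.6.** *(i) If $\xi_j$ is symmetric or $\theta$-peaked and $\beta(w)\ge0$, then $\Delta(w)\le Ce^{-c\beta(w)a_j}$.*

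*(ii) For every $\delta>0$ there is $\varepsilon_2>0$, depending only on $\delta$ and $\kappa$, such that $a_ja_J\ge\delta$ and $T(w)\le\varepsilon_2$ imply*
$$\beta(w)\ge c,\qquad \beta(w)(w+C)\ge\tfrac14\log(1/T(w)).$$

**Proof.** (i) We have $\mathbb P\{\xi_j>\nu\}\ge\theta$ and $p\le C/a_j$. So there is $\gamma=ca_j$ with $\mathbb P\{\xi_j>\nu+2\gamma\}\ge\theta/2$. The first estimate in Lemma 3.1(ii) then gives $p(\nu+2\gamma)\ge c\,p(\nu)$.

Put $q=g(w-\nu)/g(w-\nu-\gamma)$. Then $\Delta\le C\min\{1,q\}$. By log-concavity,
$$p(t+\gamma)\ge c\,p(t)\ \text{ for } t\le\nu+\gamma,\qquad g(w-t+\gamma)\ge q\,g(w-t)\ \text{ for } t\ge\nu+\gamma.$$
One of these two ranges carries at least half of the integral $f(w)=\int p(t)g(w-t)\,dt$. Therefore
$$c\min\{1,q\}\le f(w+\gamma)/f(w)\le e^{-\beta(w)\gamma}.$$

(ii) We have $|f'|\le\|p'\|_1\|g\|_\infty\le C/\delta$, so $T(t)\ge c\delta f(t)^2$ for all $t$. The mode $w^*$ of $f$ satisfies $|w^*|\le C$ and $f(w^*)\ge c$. For small $\varepsilon_2$ it follows that $w>w^*$ and
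$$L:=\log\frac{f(w^*)}{f(w)}\ge\tfrac14\log\frac1{T(w)}\ge1.$$
Log-concavity gives $L\le\beta(w)(w-w^*)$, and Lemma 3.1(i) gives $w-w^*\le CL$. Both claims follow. □

We can now choose one vector for all rows and all small risks.

**Lemma 3.7.** *Let $\xi^1,\dots,\xi^K$ be vectors as above that satisfy (3.1) with the same weights. Suppose that they form the rows of a matrix satisfying Assumption 2.2 with $s_k=1$. There is $\varepsilon>0$, depending only on $\theta$, $\kappa$ and, in case (c), $M$, and there is one vector $v$ that is admissible for each row at every $w$ where that row has $T(w)\le\varepsilon$.*

**Proof.** Let $a_1$ be the largest weight and $J=\{2,\dots,N\}$. Unless stated otherwise, we use Lemma 3.5 with $j=1$. The constant $\delta_2\le1/2$ is chosen in Case 2.

*Case 1: $a_1\le\delta_1$.* Apply Lemma 3.4, whose vector depends only on the weights.

*Case 2: $a_J\le\delta_2$.* Here $c\le\mathrm{sd}(\xi_1)\le C$.

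First assume (b) or (c), and fix a row. Let $z=z_+$ be the point in the definition of peakedness for $\xi_1$, so that $z\ge\nu$. Choose a constant $\gamma>0$ with $\mathbb P\{\xi_1>z+2\gamma\}\ge\theta/2$, and put $w_0=z+2\gamma$. Then $p(w_0)\ge c$ by Lemma 3.1(ii). For $I_1=[z,z+\gamma]$ and $I_2=I_1+\gamma$, we have
$$\mathbb P\{\xi_1\in I_1\}\ge c,\qquad \mathbb P\{\xi_1\in I_2\}\le(1-c)\,\mathbb P\{\xi_1\in I_1\}.$$
The distribution functions of $W$ and $\xi_1$ differ by at most $\|p\|_\infty\mathbb E|W-\xi_1|\le Ca_J$. For small $\delta_2$, the same inequalities therefore hold for $W$ with smaller constants, and $T(w_0)\ge\theta/4$.

Since $f(t+\gamma)\ge e^{-\gamma\beta(w_0)}f(t)$ on $I_1$, we get $\beta(w_0)\ge c$. Thus $\omega(w_0)\ge ca_J$. Moreover,
$$\Delta(w_0)\le\frac{p(\nu)}{p(\nu+\gamma)}\,\frac{g(w_0-\nu)}{g(w_0-\nu-\gamma)}\le C\,\frac{g(\gamma)}{g(0)}\le Ce^{-c/a_J}.$$
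Take $\eta=a_J^7$, which is the same for all rows. If $\delta_2$ is small, then $\eta\le c_1\omega^6$ and $\Delta\le\eta^3$ at $w_0$, and hence at all $w\ge w_0$. Lemma 3.5 applies.

Now assume (a). All rows have the same law, and $\nu=0$. Define $z>0$ by $p(z)=p(0)/2$. Then $c\le z\le C$ by Lemma 3.1(i) and log-concavity. Put
$$\gamma=z/40,\qquad w_0=z-\gamma,\qquad \Gamma=g(w_0)/g(0)\le Ce^{-c/a_J}.$$
We have $T(w_0)\ge\gamma p(z)/2\ge c$ and $\Delta(w_0)\le\rho(0)/\rho(w_0)\le2\Gamma$. Log-concavity gives $p(w_0)-p(z)\ge c$ and $g(\gamma)\ge g(0)\Gamma^{1/39}$. By symmetry,
$$-f'(w_0)=\int_0^\infty(-p'(t))\,[g(w_0-t)-g(w_0+t)]\,dt,$$
and the integrand is non-negative. Restricting the integral to $[w_0,z]$ gives, for small $\delta_2$,
$$-f'(w_0)\ge c\,(g(\gamma)-g(w_0))\ge c\,\Gamma^{1/39}/a_J.$$
Since $f\le C$, we get $\omega(w_0)\ge c\Gamma^{1/39}$. Take $\eta=\Gamma^{1/4}$. As $6/39<1/4$, the inequalities $\eta\le c_1\omega^6$ and $\Delta\le\eta^3$ hold for all $w\ge w_0$ when $\delta_2$ is small. Lemma 3.5 applies again.

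*Case 3: $a_1>\delta_1$ and $a_J>\delta_2$.* Take $\varepsilon\le\varepsilon_2$, with $\varepsilon_2$ given by Lemma 3.6(ii) for $\delta=\delta_1\delta_2$. For each row define $w_0$ by $T(w_0)=\varepsilon$. There is a constant $c_4>0$ such that $\beta(w)\ge c_4$ for $w\ge w_0$. Put
$$\omega_0=\min\{1,\,c_4\delta_1,\,c_4\delta_2,\,1/(2C_0)\},\qquad \eta=c_1\omega_0^6.$$
By Lemma 3.6(i), there is a constant $C_2$ such that $\beta\ge C_2$ implies $\Delta\le\eta^3$. If $\beta(w_0)\ge C_2$ for every row, the vector $v(1,\eta)$ has the required property.

Suppose instead that some row has $\beta_0:=\beta(w_0)<C_2$. By Lemma 3.6(ii),
$$w_0\ge c\log(1/\varepsilon)-C. \tag{3.11}$$

Under (c), for $0\le\lambda\le C_2$,
$$\mathrm{Var}_{[\lambda]}(W)\le\sum_j\mathbb E[\xi_j^2e^{\lambda\xi_j}]\le2\kappa^2M(C_2\kappa+1).$$
This bounds the standard deviation of $W$ under $\mathbb P_{[\beta_0]}$ and, by integration in $\lambda$, its mean. It therefore bounds its mode $w_0$. For small $\varepsilon$ this contradicts (3.11).

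Under (a) or (b), all rows have the same law, so we may choose $j$ according to that law. Let $Y$ be the sum of those $\xi_j$ for which $C_0\beta_0a_j\le1/2$. By Lemma 3.1(iv), $\mathrm{Var}_{[\lambda]}(Y)\le4$ for $0\le\lambda\le\beta_0$. Hence $\mathbb E_{[\beta_0]}Y\le4C_2$, and (3.5) gives $\mathbb E_{w_0}Y\le C$.

At most $(2C_0C_2)^2$ indices remain, and $\sum_j\mathbb E_{w_0}\xi_j=w_0$. The mode of each $\xi_j$ is bounded by a constant. For small $\varepsilon$, (3.11) thus gives a remaining index $j$ such that
$$\bar t-\nu\ge c\log(1/\varepsilon)$$
at $w_0$, and hence at every $w\ge w_0$. For this index $\omega(w)\ge\omega_0$, because $\beta_0a_j>1/(2C_0)$ and $1-a_j^2\ge1-a_1^2>\delta_2^2$.

If $w\ge w_0$ and $\beta(w)\tau<C_1$, then $\tau\le C_1/c_4$. Lemma 3.1(i) gives
$$\Delta(w)\le\rho(\nu)/\rho(\bar t)\le C\varepsilon^{c}\le\eta^3$$
for small $\varepsilon$. By Lemma 3.5, $v(j,\eta)$ is admissible at every $w\ge w_0$. □

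**Theorem 3.8.** *Let Assumption 2.2 hold. There is $\alpha^*<1$ such that the set*
$$\{(y,w)\in\mathbb R^N\times\mathbb R^K\mid\mathbb P\{Zy\le w\}\ge\alpha\} \tag{3.12}$$
*is convex for all $\alpha\in[\alpha^*,1]$. The level $\alpha^*$ is an absolute constant in case (a). It depends only on $\theta$ in case (b), and only on $\theta,\kappa,M$ in case (c). In particular, $\{x\mid\mathbb P\{Ax\le b\}\ge\alpha\}$ is convex for these $\alpha$ and all $\mu$, $B$ and $b$.*

**Proof.** We may rescale the rows so that $s_k=1$. We may also assume $N\ge2$, by appending an independent copy of a column and setting the new coordinate of $y$ to zero. The case $\alpha=1$ follows by intersection, so let $\alpha<1$.

Let $\Psi(y,w)$ be the $\alpha$-quantile of $\max_k(Z_ky-w_k)$. The set (3.12) is $\{\Psi\le0\}$. We show that $\Psi$ is convex.

First let all entries be regular, and let $1-\alpha\le\varepsilon$ with $\varepsilon$ from Lemma 3.7. For $y\ne0$ define
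$$G(y,w)=-\sum_k\log\big(1-\mathbb P\{Z_ky>w_k\}\big).$$
This function is smooth and positively homogeneous of degree zero, and $\partial G/\partial w_k<0$. By independence of the rows,
$$G\big(y,\,w+\Psi(y,w)\mathbf 1\big)=-\log\alpha. \tag{3.13}$$
Hence $\Psi$ is smooth on $\{y\ne0\}$.

Fix $(y,w)$ with all $y_j\ne0$. Since $\Psi$ is positively homogeneous, we may assume $\sum_jq_j^2y_j^2=1$. Apply Lemma 3.7 with $a_j=q_j|y_j|$ and $\xi^k_j=y_jZ_{kj}$, and let $v$ be the resulting vector. At the point $z=(y,w+\Psi\mathbf 1)$, every row is violated with probability at most $1-\alpha$. The function $-\log(1-t)$ is convex and increasing. By Lemma 3.2, $\nabla^2G(z)$ is therefore positive semidefinite on the hyperplane
$$\mathcal H=\{((h_jy_j)_j,\,s)\mid h^Tv=0,\ s\in\mathbb R^K\}.$$
This hyperplane does not contain $z$, because $\sum_jv_j=1$.

Differentiate (3.13) twice along a line through $(y,w)$. If $\dot z$ is the velocity of $z$, then
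$$\nabla G^T\dot z=0,\qquad \dot z^T\nabla^2G\,\dot z+\ddot\Psi\sum_k\frac{\partial G}{\partial w_k}=0.$$
Homogeneity gives $\nabla G^Tz=0$ and $\nabla^2G\,z=-\nabla G$. So $\dot z^T\nabla^2G\,\dot z$ does not change when a multiple of $z$ is subtracted from $\dot z$. A suitable multiple brings $\dot z$ into $\mathcal H$. Hence $\ddot\Psi\ge0$.

By continuity, $\nabla^2\Psi$ is positive semidefinite on $\{y\ne0\}$. The function $\Psi$ is also continuous where $y=0$. Since $N\ge2$, every segment is a limit of segments that avoid $\{y=0\}$. Thus $\Psi$ is convex.

For general entries, convolve each density with the normal density of variance $\delta$, multiply by $e^{-\delta t^2}$, normalize, and restore the mean and variance by an affine map. The new densities are regular. Symmetry, equality of the row distributions and the standard deviations are preserved.

As $\delta\to0$, the laws converge, and so do the densities in the interior of the original supports. By convexity, the derivatives of the logarithms of the densities converge wherever the limit is differentiable. For small $\delta$, the $\theta$-peaked entries therefore become $\theta/2$-peaked. In case (c), the proof of Lemma 3.7 uses only one value of $M$, and the corresponding exponential moments converge. So a single $\varepsilon$, with the stated dependence, serves for all small $\delta$.

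For $y\ne0$, the distribution function of $\max_k(Z_ky-w_k)$ is continuous, and it is strictly increasing where it lies in $(0,1)$. Hence the quantiles converge. For $y=0$ they do not change. Thus $\Psi$ is a pointwise limit of convex functions.

The last assertion follows by putting $y=Bx$ and $w=b-\mu x$. □

## 4. Existence of Nash equilibrium

**Theorem 4.1.** *Consider the game of Section 2, and suppose that*

1. *Assumption 2.1 holds,*
2. *each matrix $A^i$ satisfies Assumption 2.2,*
3. *$\alpha_i\in[\alpha_i^*,1]$ for each $i$, where $\alpha_i^*$ is the level of Theorem 3.8 for $A^i$.*

*Then the game has a Nash equilibrium. For fixed $\theta,\kappa,M$, the levels $\alpha_i^*$ do not depend on the numbers of players, variables or constraints, nor on the means, right-hand sides or payoffs.*

**Proof.** The function $x^i\mapsto\mathbb P\{A^ix^i\le b^i\}$ is upper semicontinuous by Fatou's lemma, so $S^i_{\alpha_i}$ is compact. It is convex by Theorem 3.8 and non-empty by assumption. The conclusion follows from the existence theorem for concave games [15, Theorem 1], stated at the beginning of Section 1. □

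Convexity is also necessary for a conclusion that covers all such payoffs.

**Lemma 4.2.** *Let player 1 have a compact non-convex feasible set $S$, and let player 2 have a compact convex feasible set containing $S$. There are payoffs satisfying Assumption 2.1 for which no Nash equilibrium exists.*

**Proof.** A closed set in which every point of the space has a unique nearest point is convex [16, Theorem 1.2.4]. So some point $z$ has two distinct nearest points $a,a'\in S$. Put $\bar a=(a+a')/2$ and
$$u_1=-\|x^1-z\|^2+(x^1)^T(\bar a-x^2),\qquad u_2=-\|x^2-x^1\|^2.$$
At an equilibrium, $x^2=x^1$. Averaging the inequalities for the deviations to $a$ and $a'$ gives
$$\|x^1-z\|^2+\|x^1-\bar a\|^2\le\|a-z\|^2.$$
Since $x^1\in S$, this forces $x^1=\bar a$. But $\|\bar a-z\|<\|a-z\|$, so $\bar a\notin S$. □

By this lemma, each of the next two examples gives a game without an equilibrium.

**Example 4.3.** *Log-concavity alone is not enough.* Let $\zeta_1,\zeta_2$ be independent with density $2t$ on $[0,1]$. They are bounded and log-concave, but neither symmetric nor peaked. Take the single row $A=(\zeta_1,\zeta_2-2/3)$. For $b\in(0,1)$ and small $|t|$,
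$$\mathbb P\{A(1,t)^T\le b\}=b^2+t^2/18.$$
Given any $\alpha\in(0,1)$, choose a small $t>0$ and put $b^2=\alpha-t^2/18$. The points $(1,\pm t)$ are feasible, and their midpoint is not.

**Example 4.4.** *Different rows require a tail condition.* Let $\zeta_{kj}$ be independent with density $e^{-|t|}/2$, and let
$$Z=\begin{pmatrix}\zeta_{11}&\zeta_{12}/10\\ \zeta_{21}/10&\zeta_{22}\end{pmatrix}.$$
The entries are symmetric and peaked. Assumption 2.2(c) holds with $\kappa=10$, except for the exponential moments. For $a>a'>0$ and $w\ge0$,
$$\mathbb P\{a\zeta_{11}+a'\zeta_{12}>w\}=\frac{a^2e^{-w/a}-a'^2e^{-w/a'}}{2(a^2-a'^2)}.$$

Let $x=(t,1-t)$ with $t\in[1/4,3/4]$. Let $F(t)$ be the least value of $w_1+w_2$ subject to $\mathbb P\{Zx\le w\}\ge1-\varepsilon$. The two row risks have sum $\varepsilon(1+o(1))$ at the optimum. Minimizing over them gives, as $\varepsilon\to0$,
$$F(t)=\log\frac1{2\varepsilon}-t\log\Big(t-\frac{(1-t)^2}{100t}\Big)-(1-t)\log\Big(1-t-\frac{t^2}{100(1-t)}\Big)+o(1).$$
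Hence $F(1/4)=F(3/4)$, while $F(1/2)-F(1/4)$ tends to a limit greater than $0.11$.

Choose $\mu$ so that $b-\mu x$ equals a minimizing $w$ at both $t=1/4$ and $t=3/4$. For $A=\mu+Z$ these two points are feasible, and their midpoint is not. Thus, at every level $\alpha<1$ close enough to one, some choice of means gives a non-convex set.

**Remark 4.5.** We have not computed $\alpha^*$, and the proof would give a value much closer to one than the levels used in practice. We do not know whether $\alpha^*=1/2$ is valid in case (a), as it is for normal rows with proportional covariance matrices [14]. Since all rows share the matrix $B$, Theorem 3.8 does not contain the result of [3] for arbitrary covariance matrices.

## Appendix. Proof of Lemma 3.1

Part (i) is the standard pair of envelope bounds for isotropic log-concave densities; see [4,7].

For (ii), normalize so that $\mathbb EU=0$ and $\tau=1$. By (i),
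$$\int_{\{\rho\le r\}}\rho\le r^{1/2}\int\rho^{1/2}\le Cr^{1/2}.$$
If $\rho(t)\ge r$, then $r\le Ce^{-c|t|}$, so $t^2\le Cr^{-1/2}$. The claims about $R$ are trivial when $\vartheta=0$, so let $\vartheta=1$. By (i), the conditional density of $R$ given $U=t$ is at most $Cr^{-1}e^{-c|z|}$. Its fourth moment is therefore at most $C/r$, and its second moment is at most $Cr^{-1/2}$. A density bounded by $C/r$ has variance at least $cr^2$.

For (iii), it suffices to show that $\mathbb P\{U^2<c\,\mathbb EU^2\}\le1/4$. If $|\mathbb EU|\ge4\,\mathrm{sd}(U)$, this follows from Chebyshev's inequality. Otherwise $\mathbb EU^2\le17\,\mathrm{Var}(U)$, and it follows from the bound $C/\mathrm{sd}(U)$ on the density.

For (iv), the derivative of $\tau(\lambda)^2$ is the third central moment of the tilted density. By (i), its absolute value is at most $C\tau(\lambda)^3$. Hence $|(1/\tau)'|\le C_0$. □
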